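# Exact rates of Gaussian approximation for integrated empirical processes in $L^p$

Claude

*Autonomous unpublished manuscript*

We study the $r$-fold (reverse) integrated empirical process of an i.i.d. sample from a non-negative, non-degenerate distribution, for $r>0$. Whenever this process satisfies the central limit theorem in $L^p$, $1\le p<\infty$, we find the exact order of its Kantorovich distance to the Gaussian limit. The order is an explicit series in the spacings of the dyadic quantiles. The constant in the upper bound depends only on $r$ and $p$, and the one in the lower bound may also depend on the distribution. No density or extra moment is assumed. This turns Cárcamo's characterization of weak convergence into a two-sided estimate for every sample size, and extends it to $0<r<1$. We deduce necessary and sufficient conditions for each rate $n^{-\gamma}$, $0<\gamma\le1/2$.

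*Keywords:* Gaussian coupling; integrated empirical process; Kantorovich distance; Lorentz spaces; rates of convergence; Stein's method; stop-loss distance

## 1. Introduction

A functional limit theorem allows a statistic to be replaced by a functional of a Gaussian process, but it does not give the size of the error. This paper determines that error for iterated integrals of the empirical process, which arise in the estimation of stop-loss premiums and of probability metrics.

Let $X\ge0$ be non-degenerate, with distribution function $F$ and tail $\bar F:=1-F$. Let $\mathbb F_n$ be the empirical distribution function of $n$ independent copies of $X$. Put $\mathbb E_n:=\sqrt n(\mathbb F_n-F)$ and $\mathbb B_F:=\mathbb B\circ F$, where $\mathbb B$ is a Brownian bridge. For $r>0$ and $t\ge0$, define
$$\mathbb I_n^{[r]}(t):=\frac1{\Gamma(r)}\int_t^\infty(x-t)^{r-1}\mathbb E_n(x)\,dx,\qquad \mathbb I_F^{[r]}(t):=\frac1{\Gamma(r)}\int_t^\infty(x-t)^{r-1}\mathbb B_F(x)\,dx. \tag{1}$$
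We work in $L^p:=L^p([0,\infty))$, $1\le p<\infty$, with norm $\|\cdot\|_p$. For $r\ge1$, Cárcamo [5], Theorem 1, proved that $\mathbb I_n^{[r]}$ converges weakly to $\mathbb I_F^{[r]}$ in $L^p$ if and only if
$$\int_0^\infty t^{rp}\bar F(t)^{p/2}\,dt<\infty, \tag{2}$$
that is, if and only if $X$ is in the Lorentz space $\mathcal L^{2(r+1/p),rp+1}$. The corresponding theorem for $\mathbb E_n$ in $L^1$ is in del Barrio *et al.* [9]. Recently, Beare and Kaji [2] gave the exact condition for $r=1$ and the uniform norm.

We measure the error by the Kantorovich distance
$$\Delta_n:=\inf \mathrm E\big\|\mathbb I_n^{[r]}-\mathbb I_F^{[r]}\big\|_p,$$
where the infimum is over all couplings. Define the dyadic quantiles and their spacings by
$$Q(u):=\inf\{t\ge0:\bar F(t)\le u\},\qquad x_j:=Q(2^{-j}),\qquad d_j:=x_{j+1}-x_j,\qquad j\ge0,$$
so that $x_0=0$. Our main result (Theorem 1) says that, under (2) alone, $\Delta_n$ has the exact order
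$$\rho_n:=\Bigg(\sum_{j\ge0}\frac{d_j^{\,rp+1}}{(n\vee2^j)^{p/2}}\Bigg)^{1/p}. \tag{3}$$
Condition (2) is equivalent to $\rho_1<\infty$, and then $\rho_n\to0$. The limit theorem of [5] is therefore a consequence.

The usual source of rates is the Hungarian construction of Komlós *et al.* [14], with its weighted form [8] and its extensions to classes of functions [6,13,16]. Inserting a bound for $|\mathbb E_n-\mathbb B_F|$ in (1) does not give (3) in general. For the exponential law, even a bound $n^{-1/2}$ on $[0,\log n]$ would only lead to $n^{-1/2}(\log n)^{r+1/p}$, whereas $\rho_n$ has order $n^{-1/2}(\log n)^{1/p}$. The coupling errors at different points have to cancel on integration.

Among related results, Bigot [3] gives upper bounds in the central limit theorem (CLT) in Banach spaces under moments of order greater than two. Matching upper and lower coupling bounds for some classes of functions on a cube appear in [19]. The strong approximations in [1] concern a different process, obtained by integrating with respect to $\mathbb F_n$. We know of no earlier determination of the order of $\Delta_n$.

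Section 2 collects the tools. The main one is a coupling inequality whose constant does not depend on the dimension. Section 3 contains the main theorem and its proof. Section 4 gives explicit rates and an application to probability metrics, and Section 5 comments on the scope of the results.

## 2. Definitions and auxiliary results

Unless stated otherwise, $C$ denotes constants depending only on $r$ and $p$. We write $\alpha:=rp+1$ and $f_t(x):=(x-t)_+^r$. The Kantorovich distance between the laws of two random vectors is $\mathcal W$. We put $\|\xi\|_{(v)}:=(\mathrm E|\xi|^v)^{1/v}$ and regard functions on $(0,1]$ as random variables. The variables $U_1,\dots,U_n,U',U''$ are independent and uniform on $(0,1]$.

### 2.1. Quantiles and integral inequalities

The function $Q$ has the law of $X$. It maps the *block* $B_j:=(2^{-j-1},2^{-j}]$ into $[x_j,x_{j+1}]$, and we let $\mu_j$ be its conditional law on $B_j$. Young's convolution inequality in $\ell^\alpha$ gives, for every $K\ge0$,
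$$\sum_{j\ge K}2^{-jp/2}(x_{j+1}-x_K)^\alpha\le C\sum_{j\ge K}2^{-jp/2}d_j^\alpha. \tag{4}$$
Since $2^{-j-1}<\bar F\le2^{-j}$ on $[x_j,x_{j+1})$, the integral in (2) is comparable to
$$\sum_j2^{-jp/2}(x_{j+1}^\alpha-x_j^\alpha)=(1-2^{-p/2})\sum_j2^{-jp/2}x_{j+1}^\alpha.$$
By (4), condition (2) is thus equivalent to $\rho_1<\infty$.

The substitution $x=tv$ and Minkowski's inequality yield Hardy's inequality
$$\Big\|\int_t^\infty(x-t)^{r-1}|\phi(x)|\,dx\Big\|_p\le\|t^r\phi\|_p\int_1^\infty(v-1)^{r-1}v^{-r-1/p}\,dv= C\|t^r\phi\|_p. \tag{5}$$
Assume (2) and put $Y_t(u):=f_t(Q(u))$. Then $\bar F(t)=O(t^{-2r-2/p})$, so $\mathrm EY_t^2<\infty$ and $\mathrm E\|Y\|_p<\infty$. By (5), also $\mathrm E\|\mathbb I_F^{[r]}\|_p<\infty$. Fubini's theorem gives
$$-\Gamma(r+1)\,\mathbb I_n^{[r]}=n^{-1/2}\sum_{i=1}^n\big(Y(U_i)-\mathrm EY\big) \tag{6}$$
for the sample $Q(U_i)$. It also shows, using (5) with $\phi=\bar F^{1/2}$, that the centered Gaussian process $\Gamma(r+1)\mathbb I_F^{[r]}$ has the covariance of $Y$.

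For a bounded interval $A$ and $h>0$, let
$$\omega_h(z):=|z|^{r-1}(1+|z|/h)^{-r-1},\qquad \Omega_{A,h}(t):=\int_A\omega_h(y-t)\,dy,$$
and let $\Omega_{A,0}:=0$. The function $\Omega_{A,h}$ increases with $A$ and $h$. The next lemma is a standard duality argument.

**Lemma 1.** *For any countable family of bounded intervals $A_i$ and numbers $c_i,h_i\ge0$,*
$$\Big\|\sum_ic_i\Omega_{A_i,h_i}\Big\|_p\le C\Big\|\sum_ic_ih_i^r1_{A_i}\Big\|_{L^p(\mathbb R)}.$$

**Proof.** We have $\omega_h(z)=h^{r-1}\omega_1(z/h)$, and $\omega_1$ has the integrable, radially non-increasing majorant $|z|^{(r\wedge1)-1}\wedge|z|^{-2}$. Hence $\int\psi(t)\omega_h(y-t)\,dt\le Ch^r\mathcal M\psi(y)$ for $\psi\ge0$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. This operator is bounded on $L^{p'}$ for the conjugate exponent $p'\in(1,\infty]$ (see [11], Section 2.1, for both facts). The claim follows by duality. □

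### 2.2. Matching moments

Fix $m:=\lceil r\rceil+2$.

**Lemma 2.** *Let $A\subset J$ be bounded intervals with $|J|>0$, and let $\sigma$ be a difference of two probability measures on $A$. Let $\nu_1,\dots,\nu_m$ be probability measures on subintervals of $J$ at mutual distances at least $|J|/M$. There is a unique combination $\sigma^*=\sum_bc_b\nu_b$ with the same moments of orders $0,\dots,m-1$ as $\sigma$. It satisfies $\sum_b|c_b|\le CM^{m^2}|A|/|J|$ and*
$$|(\sigma-\sigma^*)(f_t)|\le CM^{m^2}|A|\,|J|^{r+1}\operatorname{dist}(t,J)^{-2}\qquad\text{if }\operatorname{dist}(t,J)\ge|J|. \tag{7}$$

**Proof.** Map $J$ affinely onto $[0,1]$. The moments of $\sigma$ become $O(|A|/|J|)$. The determinant of the moment matrix of the $\nu_b$ is the integral of the Vandermonde determinant against $\nu_1\otimes\dots\otimes\nu_m$. The integrand has constant sign and modulus at least $M^{-m^2}$, so Cramer's rule gives the first claims.

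For (7), we may assume that $t$ is to the left of $J$, at distance $D\ge|J|$. Subtract from $f_t$ its Taylor polynomial of degree $m-1$ at a point of $J$. On $J$, the remainder is $O(|J|^mD^{r-m})$ and its derivative is $O(|J|^{m-1}D^{r-m})$. Use the first bound for $\sigma^*$ and the second for $\sigma$, and recall that $m-r\ge2$. □

For $0\le k\le j$, define
$$A_{k,j}:=[x_k,x_{j+1}],\qquad h_{k,j}:=\max\big(\{|A_{k,j}|\}\cup\{d_i:\ i<k,\ x_k-x_{i+1}\le4md_i\}\big),$$
and $\Omega_{k,j}:=\Omega_{A_{k,j},h_{k,j}}$. For fixed $j$, both $A_{k,j}$ and $h_{k,j}$ are non-increasing in $k$. Hence so is $\Omega_{k,j}$.

**Lemma 3.** *Let $\sigma$ be a difference of two probability measures on an interval $A\subset A_{k,j}$. There is a measure $\sigma^*=\sum_{i<k}c_i\mu_i$, depending linearly on $\sigma$, such that $\sum c_i=0$, $\sum|c_i|\le C$ and*
$$|(\sigma-\sigma^*)(f_t)|\le C\,\Omega_{A,h_{k,j}}(t),\qquad t\ge0.$$

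**Proof.** We may assume that $h:=h_{k,j}>0$. Since $A\subset[x_k,x_k+h]$,
$$|\sigma(f_t)|\le r\int_{A\cap(t,\infty)}(y-t)^{r-1}dy\le C\,\Omega_{A,h}(t)\qquad\text{for }t\ge x_k-(8m+3)h. \tag{8}$$
If $x_k\le4mh$, this covers all $t\ge0$, and we take $\sigma^*=0$.

Otherwise, for $b=1,\dots,m$, the point $x_k-4bh$ lies in $[x_i,x_{i+1})$ for some $i=i(b)<k$. We have $d_i\le h$, because $d_i>h$ would give $x_k-x_{i+1}\le4md_i$, contrary to the definition of $h$. Thus the $\mu_{i(b)}$ are carried by intervals at mutual distances at least $2h$. These intervals lie in $J:=[x_k-(4m+1)h,\,x_k+h]$, to the left of $x_k-3h$. Lemma 2 provides $\sigma^*$, with coefficients $O(|A|/h)$.

For $t<x_k-(8m+3)h$, the claim follows from (7). For the remaining $t$, we use (8) and bound $\sigma^*(f_t)$ separately. It vanishes if $t\ge x_k-3h$. Otherwise $y-t$ is comparable to $h$ for $y\in A$, and $|\sigma^*(f_t)|\le C|A|h^{r-1}\le C\Omega_{A,h}(t)$. □

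### 2.3. A coupling inequality

The next result bounds a coupling error by approximation errors at all scales, as the Haar expansions in [13,16] do. Here, however, the approximating kernels may be signed and need no orthogonality. The proof starts from the method of Bonis [4], which combines Ornstein–Uhlenbeck interpolation with Stein's exchangeable pairs; see also Chatterjee [7] for Stein's method in strong approximation. We add a decomposition by scales and a cost that changes along the interpolation.

**Proposition 1.** *Let $q\ge p\vee2$ and $K:=\lfloor\log_2n\rfloor$. Let $f,g_0,\dots,g_K:(0,1]\to\mathbb R^N$ be bounded and measurable, with $g_0$ constant. Suppose that for every $k$ and $u$ there is a real function $w$ such that*
$$g_k(u)=\int_0^1fw,\qquad\int_0^1w=1,\qquad\|w\|_{(2)}\le C_02^{k/2}. \tag{9}$$
*Put $R_k:=f-g_k$ and, for each coordinate $t\in\{1,\dots,N\}$,*
$$b_{k,t}:=2^k\|R_{k,t}\|_{(1)}+2^{k/q}\|R_{k,t}\|_{(q)},\qquad\beta_t:=\sum_{k=0}^Kb_{k,t}. \tag{10}$$
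*Then $S:=\sum_{i\le n}(f(U_i)-\mathrm Ef)$ can be coupled with a centered Gaussian vector $G$ of the same covariance so that*
$$\sum_t\mathrm E|S_t-G_t|^p\le C(q,C_0)\sum_t\beta_t^p.$$

**Proof.** In this proof, constants depend only on $q$ and $C_0$. Coordinates with $\beta_t=0$ are a.s. constant and can be discarded. Divide each remaining coordinate by $\beta_t$. Since $|x|^p\le1+|x|^q$, it suffices to treat the case $\beta_t\equiv1$ and, for arbitrary $\lambda_t>0$, to find a coupling with
$$\mathrm E\,\ell(S-G)\le C\sum_t\lambda_t,\qquad\text{where }\ell(x):=\sum_t\lambda_t(1+|x_t|^q). \tag{11}$$
Hölder's inequality gives $2^{k/2}\|R_{k,t}\|_{(2)}\le b_{k,t}$. We also use Rosenthal's inequalities [17]: for i.i.d. real variables $\xi_i$,
$$\begin{aligned}\Big\|\sum_{i\le n}\xi_i\Big\|_{(q)}&\le C\big(n\|\xi_1\|_{(1)}+n^{1/q}\|\xi_1\|_{(q)}\big),\\ \Big\|\sum_{i\le n}(\xi_i-\mathrm E\xi_i)\Big\|_{(q)}&\le C\big(n^{1/2}\|\xi_1\|_{(2)}+n^{1/q}\|\xi_1\|_{(q)}\big).\end{aligned} \tag{12}$$

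*Step 1: The interpolation.* Write $f-\mathrm Ef=\sum_\iota e_\iota v_\iota$ a.e., with centered orthonormal functions $e_\iota$ and linearly independent vectors $v_\iota$. Let $H$ be the span of the $v_\iota$. Take $G:=\sqrt n\sum_\iota Z_\iota v_\iota$, with $Z$ standard Gaussian and independent of the uniform variables. For $0<\theta<\pi/2$, put
$$c:=\cos\theta,\quad s:=\sin\theta,\quad W=W_\theta:=cS+sG,\quad k:=0\vee\lfloor\log_2(ns^2)\rfloor,\quad n_l:=n2^{-l}.$$

Fix $\theta$. Let $\Phi:H\to\mathbb R$ be locally Lipschitz, with a gradient of polynomial growth. Suppose that a random vector $\varepsilon$ with finite $q$th moment, defined jointly with $(U_1,\dots,U_n,Z)$, satisfies a.s.
$$\Phi(W+y)-\Phi(W)\le\ell(\varepsilon+y)-\ell(\varepsilon)\qquad\text{for all }y\in H. \tag{13}$$
We take $U',U''$ independent of all these variables. In Steps 2–4 we prove that, with $\Phi$ held fixed,
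$$\frac d{d\theta}\mathrm E\Phi(W_\theta)\le\sum_t\lambda_t\kappa_t(\theta)\big(1+\mathrm E|\varepsilon_t|^q\big), \tag{14}$$
where
$$\kappa_t(\theta):=C\Big[1+(sn_k+n_k^{1/2})b_{k,t}+s^{-2}\sum_{l=1}^kn_l^{-1/2}(b_{l,t}+b_{l-1,t})\Big].$$
The set where $k(\theta)=l$ lies in $\{s^2<2/n_l\}$. For $l\ge1$, the set where $k(\theta)\ge l$ is $\{s^2\ge1/n_l\}$, and the integral of $s^{-2}$ over it is at most $n_l^{1/2}$. Since $\sum_lb_{l,t}=1$, it follows that
$$\int_0^{\pi/2}\kappa_t(\theta)\,d\theta\le C. \tag{15}$$

Say that a real number has *size* $\sigma_t$ if it is at most $C\sum_t\lambda_t\sigma_t(1+\mathrm E|\varepsilon_t|^q)$. The law of $W$ has a density on $H$, so $\Phi$ is a.s. differentiable at $W$. By (13), $|\partial_y\Phi(W)|\le q\sum_t\lambda_t|\varepsilon_t|^{q-1}|y_t|$. Hölder's inequality then shows that, for any random $V\in H$,
$$\mathrm E\,\partial_V\Phi(W)\ \text{ has size }\ \|V_t\|_{(q)}. \tag{16}$$

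*Step 2: A decomposition.* For a pair $(u,u')$, define the following vectors of $H$:
$$D:=f(u')-f(u),\quad a_l:=g_l(u')-g_l(u),\quad a:=a_k,\quad z:=D-a=R_k(u')-R_k(u).$$
Note that $a_0=0$. By (9) and Bessel's inequality, translating $sG$ by $a_l$ amounts to translating $Z$ by a vector of length at most $2C_0\delta_l$, where $\delta_l:=s^{-1}n_l^{-1/2}$. For $1\le l\le k$ we have $\delta_l\le1$.

Let $1\le l\le k$, $i\le3$, $y_1,\dots,y_i\in\{a_{l-1},a_l\}$ and $\tau\in[0,1]$. Differentiating the density of the translated Gaussian law gives
$$\partial_{y_1}\cdots\partial_{y_i}\mathrm E_Z\,\varphi(x+\tau a+sG)=\mathrm E_Z[\Xi\,\varphi(x+sG)],\qquad(\mathrm E_Z|\Xi|^{2q})^{1/(2q)}\le C\delta_l^i, \tag{17}$$
for measurable $\varphi$ of polynomial growth. The weight $\Xi=\Xi(u,u',Z)$ depends on neither $x$ nor $\varphi$.

Let $\mathrm E'$ denote integration in $U'$. Suppose that a weight satisfies $\mathrm E_Z|\Xi|^q\le1$ for all $u,u'$. Minkowski's inequality in $Z$ and the first inequality in (12) give
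$$\Big\|\sum_i\mathrm E'\big|\Xi(U_i,U',Z)\,(R_{l,t}(U')-R_{l,t}(U_i))\big|\Big\|_{(q)}\le Cn_lb_{l,t},\qquad0\le l\le K. \tag{18}$$

Write $\mathcal E$ for the sum over $i\le n$ of the expectations with $(u,u')=(U_i,U')$. Write $\mathcal E^\circ$ for $n$ times the expectation with $(u,u')=(U'',U')$. The function $\Psi(x):=\mathrm E\Phi(x+sG)$ is smooth on $H$. We have $\sum_i\mathrm E'D=-S$ and $\operatorname{Cov}G=\frac12\mathcal E^\circ D\otimes D$. Gaussian integration by parts therefore gives
$$\frac1s\frac d{d\theta}\mathrm E\Phi(W_\theta)=\mathcal E\,\partial_D\Psi+\frac c2\,\mathcal E^\circ\partial_D^2\Psi=T_1+T_2+T_3+T_4,$$
where the derivatives of $\Psi$ are evaluated at $cS$ and
$$\begin{aligned}T_1&:=\mathcal E\,\partial_z\Psi+\tfrac c2\,\mathcal E^\circ\partial_a\partial_z\Psi,&T_2&:=\tfrac c2\,\mathcal E^\circ\partial_D\partial_z\Psi,\\T_3&:=\tfrac c2(\mathcal E^\circ-\mathcal E)\,\partial_a^2\Psi,&T_4&:=\mathcal E\big(\partial_a+\tfrac c2\partial_a^2\big)\Psi.\end{aligned}$$
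When $k=0$, all terms involving $a$ vanish.

*Step 3: The first three terms.* By (16)–(18) and the bound $\mathcal E^\circ|z_t|\le2n_kb_{k,t}$, the term $T_1$ has size $n_kb_{k,t}$.

Put $y_\iota:=\int e_\iota R_k\in H$. Then $\frac12\mathcal E^\circ D\otimes z=n\sum_\iota v_\iota\otimes y_\iota$. Integration by parts gives $T_2=cs^{-1}\sqrt n\,\mathrm E\,\partial_V\Phi(W)$ with $V:=\sum_\iota Z_\iota y_\iota$. By Bessel's inequality, the normal variable $V_t$ has variance at most $\|R_{k,t}\|_{(2)}^2$. Hence $T_2$ has size $s^{-1}n_k^{1/2}b_{k,t}$.

For $T_3$, write $\partial_a^2=\sum_{l=1}^k(\partial_{a_l}+\partial_{a_{l-1}})\partial_{a_l-a_{l-1}}$ and apply (17) to the first factor. The $l$th term becomes $-\frac c2\mathrm E\,\partial_V\Phi(W)$, where
$$V:=\sum_i\Big(\xi(U_i,Z)-\int_0^1\xi(u,Z)\,du\Big),\qquad\xi(u,Z):=\mathrm E'[\Xi\,(a_l-a_{l-1})].$$
The vector $a_l-a_{l-1}$ is the increment of $R_{l-1}-R_l$ between $u$ and $u'$. Apply the second inequality in (12) conditionally on $Z$, and then Minkowski's inequality. This gives
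$$\|V_t\|_{(q)}\le C\delta_l(n_l^{1/2}+n_l^{1/q})(b_{l,t}+b_{l-1,t})\le Cs^{-1}(b_{l,t}+b_{l-1,t}).$$
Thus $T_3$ has size $s^{-1}$.

*Step 4: The fourth term.* Define
$$\gamma(\tau,\upsilon):=\mathcal E\,\Psi(cS+c\tau a+c\upsilon z),\qquad\Lambda(\upsilon):=\big(\partial_\tau+\tfrac12\partial_\tau^2\big)\gamma(0,\upsilon),$$
so that $\Lambda(0)=cT_4$. Exchanging $U_i$ and $U'$ replaces $(S,a,z)$ by $(S+a+z,-a,-z)$. Hence $\gamma(\tau,\upsilon)=\gamma(1-\tau,1-\upsilon)$. Apply the trapezoidal formula
$$\int_0^1\phi=\frac{\phi(0)+\phi(1)}2-\frac12\int_0^1\tau(1-\tau)\phi''(\tau)\,d\tau$$
to $\phi=\partial_\tau^2\gamma(\cdot,0)$, and use this symmetry at $\tau=1$. The result is
$$2cT_4=\frac12\int_0^1\tau(1-\tau)\,\partial_\tau^4\gamma(\tau,0)\,d\tau+\Lambda(0)-\Lambda(1). \tag{19}$$
In the integral, write
$$\partial_a^4=\sum_{l=1}^k\sum_{i=0}^3\partial_{a_l}^i\partial_{a_{l-1}}^{3-i}\partial_{a_l-a_{l-1}}.$$
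By (16)–(18) and $\delta_l^3n_l=s^{-3}n_l^{-1/2}$, the integral has size $c^4s^{-3}\sum_{l=1}^kn_l^{-1/2}(b_{l,t}+b_{l-1,t})$.

By (17), there is a weight $\Xi$ with $\mathrm E_Z|\Xi|^{2q}\le C$ such that
$$\Lambda(0)-\Lambda(1)=\mathcal E\big[\Xi\,(\Phi(W)-\Phi(W+cz))\big].$$
Split $\Xi=\Xi_+-\Xi_-$, and exchange $U_i$ and $U'$ in the part containing $\Xi_+$. The difference of values of $\Phi$ there becomes $\Phi(W+ca+cz)-\Phi(W+ca)$. Let $\zeta$ be the translation of $Z$ corresponding to $ca$, so that $|\zeta|\le2C_0$. A Gaussian change of variables gives
$$\Lambda(0)-\Lambda(1)=\mathcal E\big[\Xi^*(\Phi(W+cz)-\Phi(W))\big],$$
where
$$\Xi^*(u,u',Z):=\Xi_-(u,u',Z)+\Xi_+(u',u,Z-\zeta)\,e^{\langle Z,\zeta\rangle-|\zeta|^2/2}.$$
This weight is non-negative, and $\mathrm E_Z(\Xi^*)^q\le C$ by the Cauchy–Schwarz inequality. We may therefore use the one-sided bound (13):
$$\Lambda(0)-\Lambda(1)\le Cc\sum_t\lambda_t\,\mathcal E\big[\Xi^*\big(|\varepsilon_t|^{q-1}|z_t|+|z_t|^q\big)\big].$$
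The first part has size $cn_kb_{k,t}$ by Hölder's inequality and (18). So does the second, since $\mathcal E|z_t|^q\le Cn_kb_{k,t}^q$ and $b_{k,t}\le1$. Dividing (19) by $2c$ and collecting the four terms proves (14).

*Step 5: Integration in $\theta$.* Let $\ell_\theta$ be the cost in (11) with the weights
$$\lambda_t(\theta):=\lambda_t\exp\Big(-\int_0^\theta\kappa_t\Big).$$
Let $\mathcal C(\theta)$ be the minimum of $\mathrm E\,\ell_\theta(W_\theta-S')$ over all couplings with $S'$ distributed as $S$. This function is continuous on $[0,\pi/2]$, and $\mathcal C(0)=\sum_t\lambda_t$.

Fix an interior point $\theta$ that is not one of the finitely many discontinuities of the $\kappa_t$. Let $\theta_\nu\uparrow\theta$, and let $P_\nu$ be optimal couplings at $\theta_\nu$. Along a subsequence, they converge weakly and with all moments to a coupling $P$ that is optimal at $\theta$.

By Kantorovich duality ([18], Theorem 5.10), there is an integrable function $\psi$ such that
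$$\Phi(x):=\inf_{y\in\operatorname{supp}S}\{\ell_\theta(x-y)-\psi(y)\}$$
satisfies $\Phi(x)+\psi(y)=\ell_\theta(x-y)$ for $P$-almost all $(x,y)$. As $S$ is bounded, $\Phi$ has the regularity required in Step 1. Realize $P$ as the law of $(W_\theta,S')$ on an extension of the probability space. Then (13) holds for $\ell_\theta$, with $\varepsilon=W_\theta-S'$.

Since $\Phi(x)+\psi(y)\le\ell_\theta(x-y)$ holds $P_\nu$-a.s.,
$$\mathcal C(\theta)-\mathcal C(\theta_\nu)\le\mathrm E\Phi(W_\theta)-\mathrm E\Phi(W_{\theta_\nu})+\int(\ell_\theta-\ell_{\theta_\nu})(x-y)\,dP_\nu.$$
Divide by $\theta-\theta_\nu$ and pass to the limit. By (14) and $\lambda_t'(\theta)=-\kappa_t(\theta)\lambda_t(\theta)$, the limit of the right-hand side is at most zero. Thus the upper left Dini derivative of $\mathcal C$ is non-positive outside a finite set, and $\mathcal C(\pi/2)\le\mathcal C(0)$. As $W_{\pi/2}=G$, (15) now gives (11). □

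### 2.4. A lower bound on the line

For a real variable $\xi$ with finite variance, let $w_n(\xi)$ be the Kantorovich distance between $n^{-1/2}\sum_{i\le n}(\xi_i-\mathrm E\xi)$ and its normal limit, where the $\xi_i$ are independent copies of $\xi$. We bound it below through characteristic functions, in the classical way; see Esseen [10] and Hall [12].

**Lemma 4.** *There are absolute constants $\epsilon_0\in(0,1/8]$, $n_0$ and $c_0>0$ with the following property. If $\xi\ge0$ has variance $\sigma^2\in(0,\infty)$ and $\mathrm P(\xi>0)\le\epsilon\le\epsilon_0$, then*
$$w_n(\xi)\ge c_0\,\sigma\,\big(1\wedge(n\epsilon)^{-1/2}\big),\qquad n\ge n_0.$$

**Proof.** Put $V:=(\xi-\mathrm E\xi)/(\sigma\sqrt n)$, $\phi:=\mathrm Ee^{iV}$ and $\phi_0:=e^{-1/(2n)}$. Both $\phi$ and $\phi_0$ are within $1/(2n)$ of $1$. So each product $\phi^l\phi_0^{n-1-l}$, $0\le l<n$, has modulus at least $1/2$ and argument in $[-\pi/6,\pi/6]$. Since $x\mapsto e^{ix}$ is 1-Lipschitz,
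$$w_n(\xi)/\sigma\ge|\phi^n-\phi_0^n|\ge n|\phi-\phi_0|/3.$$
Let $\chi(v):=\cos v-1+v^2/2+v-\sin v$. Subtracting the imaginary part of $\phi-\phi_0$ from its real part gives
$$\sqrt2\,|\phi-\phi_0|\ge\mathrm E\chi(V)-1/(8n^2).$$
We have $\chi(v)\ge-|v|^3/6$ for all $v$, and $\chi(v)\ge c_1v^2(v\wedge1)$ for $v\ge0$, with $c_1>0$ absolute.

From $(\mathrm E\xi)^2\le\epsilon\,\mathrm E\xi^2$ we get $V\ge-\sqrt{2\epsilon/n}$. With $v_0:=(4n\epsilon)^{-1/2}$, it follows that
$$\mathrm EV^21_{\{V>v_0\}}\ge\frac1n-\frac{2\epsilon}n-\epsilon v_0^2\ge\frac1{2n}.$$
Consequently,
$$\sqrt2\,n|\phi-\phi_0|\ge\frac{c_1}4\big(1\wedge(n\epsilon)^{-1/2}\big)-\frac{\epsilon^{3/2}}{\sqrt n}-\frac1{8n}.$$
As $1\wedge(n\epsilon)^{-1/2}\ge n^{-1/2}$, it suffices to take $\epsilon_0$ small and $n_0$ large. □

## 3. Gaussian approximation of integrated empirical processes in $L^p$

**Theorem 1.** *Let $X\ge0$ be non-degenerate, $r>0$ and $1\le p<\infty$. The following are equivalent.*

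(a) *$X\in\mathcal L^{2(r+1/p),rp+1}$, that is, (2) holds.*

(b) *$\rho_1<\infty$.*

(c) *The processes in (1) take values in $L^p$, and $\mathbb I_n^{[r]}$ converges weakly to $\mathbb I_F^{[r]}$ in $L^p$.*

*If these conditions hold, then $\rho_n\to0$ and*
$$c_F\,\rho_n\le\Delta_n\le C\rho_n\qquad\text{for all }n\ge1, \tag{20}$$
*where $C$ depends only on $r$ and $p$, and $c_F>0$ depends only on $r$, $p$ and $F$.*

The equivalence of (a) and (b) was shown in Section 2.1. Under (b), $\rho_n\to0$ by dominated convergence, so the upper bound in (20) implies (c). It remains to prove the two bounds and that (c) implies (b).

### 3.1. The upper bound

Assume (a). Put $K:=\lfloor\log_2n\rfloor$, $q:=2\vee\lceil p\rceil$ and
$$\mathcal R^p:=\sum_id_i^\alpha\,2^{-(i-K)_+p/2},$$
so that $\mathcal R\le\sqrt n\,\rho_n$. Define
$$\eta(y):=\max\big(\{0\}\cup\{d_i:\ i\le K,\ x_i\le y\le x_{i+1}+(4m+1)d_i\}\big).$$
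Then
$$\|\eta^r\|_p\le C\mathcal R,\qquad h_{k,j}\le|A_{k,j}|\vee\eta(y)\quad\text{for }k\le K,\ y\in A_{k,j}. \tag{21}$$
The first inequality follows by bounding the maximum defining $\eta^{rp}$ by a sum. For the second, if $h_{k,j}=d_i>|A_{k,j}|$ with $i$ as in the definition of $h_{k,j}$, then $0\le y-x_{i+1}\le(4m+1)d_i$. In particular, $d_j\le h_{j,j}\le\eta$ on $A_{j,j}$ for $j\le K$.

*Step 1: The kernels.* Let $0\le k\le K$, $u\in B_j$ and $x:=Q(u)$. We approximate the point mass $\delta_x$ by a signed measure $\nu_{k,u}$.

If $k\le j$, let $\nu_{k,u}:=\mu_k+(\delta_x-\mu_k)^*$, with the correction given by Lemma 3 for $A=A_{k,j}$. Then $\nu_{0,u}=\mu_0$, and
$$|f_t(x)-\nu_{k,u}(f_t)|\le C\,\Omega_{k,j}(t). \tag{22}$$

Now let $k>j$. If $d_j=0$, take $\nu_{k,u}:=\mu_j=\delta_x$. Otherwise, bisect $A_{j,j}$ repeatedly to partition it into $2^l$ *cells of depth* $l$, for each $l\ge0$. The *mass* of a cell $I$ is the measure of $B_j\cap Q^{-1}(I)$. When this is positive, $\mu_I$ is the conditional law of $Q$ on that set. The cell of depth $0$ has mass $2^{-j-1}\ge2^{-k}$.

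Put
$$M_l:=2^{\lfloor\vartheta l\rfloor},\qquad\vartheta:=\frac r{2m^2(1+r)}.$$
A cell $I$ of depth $l$ lies in a unique cell $J=J(I)$ of length $M_l^{m^2}|I|$. Divide $J$ into $M_l$ equal cells, and select the $2m$ of largest mass, breaking ties from left to right. If $M_l\le2m$, select all of them. Call $I$ *marked* if it lies in a selected cell. The marked cells of depth $l$ have total length at most $2md_j/M_l$.

If all cells containing $x$ have mass at least $2^{-k}$, then so does $B_j\cap Q^{-1}(\{x\})$, and we take $\nu_{k,u}:=\delta_x$. Otherwise, let $I$ be the smallest cell containing $x$ with mass at least $2^{-k}$. Set $\nu_{k,u}:=\mu_I+(\delta_x-\mu_I)^*$, with the correction chosen as follows.

If $I$ is marked, use Lemma 3 with the pair $(j,j)$ and $A=I$. Then
$$|f_t(x)-\nu_{k,u}(f_t)|\le C\,\Omega_{I,h_{j,j}}(t). \tag{23}$$

If $I$ is unmarked and has depth $l$, the $2m$ selected cells of $J=J(I)$ all have mass at least $2^{-k}$. Take every second one, from left to right. These $m$ cells are at mutual distances at least $|J|/M_l$, and we use Lemma 2 with their conditional laws. Since $M_l^{m^2}|I|=|J|$, the coefficients are bounded by $C$. The error is therefore at most $C|J|^r$ when $\operatorname{dist}(t,J)<|J|$. Together with (7), this gives
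$$|f_t(x)-\nu_{k,u}(f_t)|\le C|J|^r\big(1+\operatorname{dist}(t,J)/|J|\big)^{-2}\le C\,\Omega_{J,|J|}(t). \tag{24}$$

In every case, $\nu_{k,u}$ is a combination of conditional laws of $Q$ on subsets of $B_0\cup\dots\cup B_K$ of measure at least $2^{-k-1}$. The coefficients sum to $1$, and their moduli sum to at most $C$. Hence
$$\nu_{k,u}(f_t)=\int_0^1Y_tw,\qquad\int_0^1w=1,\qquad\|w\|_{(2)}\le C2^{k/2}, \tag{25}$$
where $w$ does not depend on $t$ and vanishes on the blocks beyond $B_K$. The construction is measurable in $u$, since it has countably many cases, and in each the coefficients are polynomials in $x$.

*Step 2: The extreme blocks.* For $j>K$, put $k_j:=(K-q(j-K))_+$. For $u\in B_j$, define
$$\tilde Y_t(u):=\begin{cases}Y_t(u),&j\le K,\\ \nu_{k_j,u}(f_t),&j>K,\end{cases}\qquad g_{k,t}(u):=\begin{cases}\nu_{k,u}(f_t),&j\le K,\\ \nu_{k\wedge k_j,u}(f_t),&j>K.\end{cases}$$
These functions are bounded, and $g_0$ does not depend on $u$. The weights in (25) are supported where $\tilde Y=Y$, so (9) holds with $f=\tilde Y$. We claim that
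$$\big\|\,t\mapsto\|Y_t-\tilde Y_t\|_{(2)}\big\|_p\le C\rho_n,\qquad\sqrt n\,\mathrm E\|Y-\tilde Y\|_p\le C\rho_n. \tag{26}$$

Let $T:=\sum_{j>K}2^{-j/2}\Omega_{k_j,j}$. By (22), $\|Y_t-\tilde Y_t\|_{(2)}\le CT(t)$ and
$$\sqrt n\,\mathrm E\|Y-\tilde Y\|_p\le C\sqrt n\sum_{j>K}2^{-j}\|\Omega_{k_j,j}\|_p\le C\sqrt n\sum_{j>K}2^{-j/2}\|T\|_p\le C\|T\|_p.$$
So it suffices to bound $\|T\|_p$. Put
$$H_j:=x_{j+1}-x_K+q(j-K)\max_{i\le K}d_i.$$
Then $h_{k_j,j}\le H_j$ and $A_{k_j,j}\subset[x_K-H_j,x_K+H_j]$. For $z\ge0$, let $\Theta(z):=\sum_{j>K}2^{-j/2}1_{\{z<H_j\}}$. We have
$$\sum_{j>K}2^{-j/2}H_j^r1_{\{z<H_j\}}=z^r\Theta(z)+r\int_z^\infty y^{r-1}\Theta(y)\,dy.$$
Lemma 1 and the case $r=1$ of (5) give $\|T\|_p\le C\|z^r\Theta\|_p$. The series $\Theta(z)$ is bounded by a constant times its largest term. Hence, by (4),
$$\|T\|_p^p\le C\sum_{j>K}2^{-jp/2}H_j^\alpha\le C2^{-Kp/2}\mathcal R^p\le C\rho_n^p.$$
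This proves (26).

*Step 3: The approximation errors.* Define $\beta_t$, $t\ge0$, by (10) with $R_k:=\tilde Y-g_k$. We show that
$$\|\beta\|_p\le C\mathcal R. \tag{27}$$
Split each $R_k$ over the blocks $B_j$ and use the triangle inequality.

Consider first the pairs $k\le j$, and put $L:=j-k+1$. By (22) and the monotonicity of $\Omega_{k,j}$, we have $|R_{k,t}|\le C\Omega_{k,j}(t)$ on $B_j$. So the pair contributes at most $C2^{-L/q}\Omega_{k,j}(t)$ to $\beta_t$. It contributes nothing if $j>K$ and $k\ge k_j$. Thus every contributing pair satisfies $j\le K+L/q$.

Fix $L$ and sum over these pairs. Almost every point lies in at most $L$ of the intervals $A_{k,j}$, and
$$\sum|A_{k,j}|^\alpha\le L^\alpha\sum_{i\le K+L/q}d_i^\alpha\le L^\alpha2^{Lp/(2q)}\mathcal R^p.$$
By Lemma 1 and (21),
$$\Big\|\sum\Omega_{k,j}\Big\|_p^p\le CL^{p-1}\Big(\sum|A_{k,j}|^\alpha+L\|\eta^r\|_p^p\Big)\le C\big(L^{r+1}2^{L/(2q)}\mathcal R\big)^p.$$
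The pairs $k\le j$ therefore contribute at most $C\mathcal R\sum_LL^{r+1}2^{-L/(2q)}\le C\mathcal R$ to $\|\beta\|_p$.

Consider now the pairs $k>j$. For a cell $I$ of $A_{j,j}$, let $E_{k,I}$ be the set of $u\in B_j$ for which $I$ was chosen at level $k$. Outside these sets, $R_k$ vanishes on $B_j$. If $u\in E_{k,I}$, then $Q(u)$ lies in a half of $I$ of mass less than $2^{-k}$. Summing a geometric series for each half, we get
$$\sum_k\big(2^k|E_{k,I}|\big)^{1/v}\le C,\qquad v\in\{1,q\}.$$
So the total contribution of $I$ to $\beta_t$, over all $k$, is bounded by a constant times the right-hand side of (23) or (24).

Fix the depth $l$, sum over the cells of all the intervals $A_{j,j}$, $j<K$, and apply Lemma 1. The marked cells contribute a function with norm at most
$$C\Big(\sum_{j<K}h_{j,j}^{rp}\,d_j/M_l\Big)^{1/p}\le CM_l^{-1/p}\|\eta^r\|_p.$$
Each $J$ contains $M_l^{m^2}$ cells of depth $l$ and has length $M_l^{m^2}2^{-l}d_j$. Hence the unmarked cells contribute a function with norm at most
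$$CM_l^{m^2(1+r)}2^{-lr}\Big(\sum_{j<K}d_j^\alpha\Big)^{1/p}\le C2^{-lr/2}\mathcal R.$$
Both bounds are summable in $l$, and (27) follows from (21).

*Step 4: Conclusion.* Let $\Pi$ replace a function by its averages on the intervals $[(i-1)/N,i/N)$, $i\le N^2$, and by zero elsewhere. It is a positive contraction of $L^p$, and it tends strongly to the identity as $N\to\infty$. For a square integrable $f$ with values in the range of $\Pi$, write $S(f):=n^{-1/2}\sum_i(f(U_i)-\mathrm Ef)$. Let $G(f)$ be centered Gaussian with the same covariance. We can realize $G(f)$ linearly in $f$.

Apply Proposition 1 to $\Pi\tilde Y$ and $\Pi g_k$. By Minkowski's inequality, the quantities (10) for these functions are at most the corresponding averages of $\beta$. Hence
$$\mathcal W\big(S(\Pi\tilde Y),G(\Pi\tilde Y)\big)\le Cn^{-1/2}\|\beta\|_p\le C\rho_n.$$
By the first bound in (26), Minkowski's inequality and the formula for normal moments, $\mathrm E\|G(\Pi(Y-\tilde Y))\|_p\le C\rho_n$. By the second, $\mathrm E\|S(\Pi(Y-\tilde Y))\|_p\le C\rho_n$. The triangle inequality and (6) give
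$$\mathcal W\big(\Pi\mathbb I_n^{[r]},\Pi\mathbb I_F^{[r]}\big)\le C\rho_n.$$
Both processes have integrable norms, so letting $N\to\infty$ proves that $\Delta_n\le C\rho_n$. □

### 3.2. Necessity and the lower bound

Let $j\ge1$ and $x_j\le t\le x_j+d_j/2$. Then $\mathrm P(Y_t>0)\le2^{-j}$, while $Y_t\ge(d_j/2)^r$ on $B_j$. Hence
$$\operatorname{Var}Y_t\ge(1-2^{-j})\,\mathrm EY_t^2\ge2^{-j-2}(d_j/2)^{2r}. \tag{28}$$
A centered process $\mathbb X$ that satisfies the CLT in $L^p$ has $\int(\mathrm E\mathbb X(t)^2)^{p/2}dt<\infty$ (see [15], Chapter 10, or [5], Lemma 2). Under (c), the finiteness of (1) forces $\mathrm EX^r<\infty$, so (6) holds and this fact applies to $Y-\mathrm EY$. By (28), (c) implies (b).

Assume now (a). For any coupling, Minkowski's inequality bounds the expected norm of the difference from below by the norm of its pointwise expected modulus. Thus
$$\Gamma(r+1)\,\Delta_n\ge\|\,t\mapsto w_n(Y_t)\|_p. \tag{29}$$
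Choose $j_0$ with $2^{-j_0}\le\epsilon_0$. Lemma 4 with $\epsilon=2^{-j}$, together with (28) and (29), gives
$$\Delta_n^p\ge C^{-1}\sum_{j\ge j_0}\frac{d_j^\alpha}{(n\vee2^j)^{p/2}},\qquad n\ge n_0. \tag{30}$$
Moreover, $\Delta_n>0$ for every $n$. Indeed, for $0\le t<\operatorname{ess\,sup}X$, the sum in (6) is non-degenerate and bounded below, so it is not normal. The terms of $\rho_n^p$ with $j<j_0$ are $O(n^{-p/2})$. It therefore remains to show that
$$\liminf_{n\to\infty}\sqrt n\,\Delta_n>0. \tag{31}$$

This follows from (30) if $d_j>0$ for some $j\ge j_0$. Otherwise $X\le b:=x_{j_0}$ a.s., and $0<\mathrm P(X=b)<1$. We claim that, for all $t<b$ close to $b$, either $Y_t$ has a non-zero third central moment or it takes exactly two values.

If $\mathrm P(X=b)\ne1/2$, this holds because $Y_t/(b-t)^r$ converges boundedly to $1_{\{Q=b\}}$ as $t\uparrow b$. If $\mathrm P(X=b)=1/2$, put $\xi:=(b-t)^r-Y_t$ and $s_i:=\mathrm E(\xi^i\mid\xi>0)$. Since $s_1s_3\ge s_2^2$,
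$$\mathrm E(\xi-\mathrm E\xi)^3=\frac{2s_3-3s_1s_2+s_1^3}4\ge\frac{(2s_2-s_1^2)(s_2-s_1^2)}{4s_1}.$$
This is positive unless $\xi$ takes two values, which proves the claim.

In the first case, the characteristic function of the normalized sum, evaluated at $1$, has an imaginary part of exact order $n^{-1/2}$, by Taylor expansion. In the second case, the normalized sum lies on a translated lattice with span of order $n^{-1/2}$. The mean distance of a fixed non-degenerate normal variable to such a lattice has the same order. In both cases $\liminf\sqrt n\,w_n(Y_t)>0$. Fatou's lemma in (29) gives (31), and Theorem 1 is proved. □

**Remark 1.** By (30), $\Delta_n+x_{j_0}^{r+1/p}n^{-1/2}\ge C^{-1}\rho_n$ for $n\ge n_0$, where $j_0$ and $n_0$ are absolute. In this form the lower bound is also uniform in $F$.

## 4. Explicit rates and an application to probability metrics

In this section, the constants implicit in $O(\cdot)$ and $\asymp$ may depend on $F$.

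**Corollary 1.** *Let $X\ge0$ be non-degenerate, $r>0$ and $1\le p<\infty$, and assume (2).*

(i) *$\Delta_n=O(n^{-1/2})$ if and only if $\sum_jd_j^{\,rp+1}<\infty$. This includes every bounded $X$. The rate $o(n^{-1/2})$ never occurs.*

(ii) *For $0<\gamma<1/2$, $\Delta_n=O(n^{-\gamma})$ if and only if $\bar F(t)=O(t^{-\nu})$, where $\nu:=(r+1/p)/(1/2-\gamma)$.*

(iii) *If $\bar F(t)=\exp(-t^\lambda)$ with $\lambda>0$, then, as $n\to\infty$,*
$$\sqrt n\,\Delta_n\asymp\begin{cases}(\log n)^{(r+1/p)/\lambda-r},&\lambda<1+1/(rp),\\ (\log\log n)^{1/p},&\lambda=1+1/(rp),\\ 1,&\lambda>1+1/(rp).\end{cases}$$

**Proof.** The sequence $n^{p/2}\rho_n^p$ increases to $\sum_jd_j^\alpha>0$, and $\sum_jd_j<\infty$ for bounded $X$. This gives (i).

In (ii), the tail condition is equivalent to $x_j=O(2^{j/\nu})$, and hence to $d_j=O(2^{j/\nu})$. This is necessary because $\rho_{2^j}\ge2^{-j/2}d_j^{\,r+1/p}$. It is sufficient by summing the two geometric series in (3).

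For (iii), $x_j=(j\log2)^{1/\lambda}$, so $n^{p/2}\rho_n^p\asymp\sum_{1\le j\le\log_2n}j^{(1/\lambda-1)\alpha}$. □

The upper bound passes to every Lipschitz functional of the process. Consider the estimator of stop-loss and Zolotarev distances in [5], Section 5. For distribution functions $F$ and $G$ on $[0,\infty)$, let
$$H(t):=\frac1{\Gamma(r)}\int_t^\infty(x-t)^{r-1}\big(F(x)-G(x)\big)\,dx.$$
Let $\hat H$ be its plug-in version, based on independent samples of sizes $n$ and $n'$. Put $\tau:=\sqrt{nn'/(n+n')}$ and
$$\mathbb D:=\sqrt{\frac{n'}{n+n'}}\;\mathbb I_F^{[r]}-\sqrt{\frac n{n+n'}}\;\mathbb I_G^{[r]},$$
where the two Gaussian processes are independent.

**Corollary 2.** *Let $r>0$ and $1\le p<\infty$. If $F$ and $G$ are non-degenerate and satisfy (2), then, for all $n,n'\ge1$,*
$$\mathcal W\Big(\tau\big(\|\hat H\|_p-\|H\|_p\big),\ \|\mathbb D+\tau H\|_p-\tau\|H\|_p\Big)\le C\big(\rho_n(F)+\rho_{n'}(G)\big).$$

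**Proof.** The process $\tau(\hat H-H)$ is obtained from $\mathbb D$ by replacing each Gaussian process with its empirical counterpart. Couple the two pairs independently by Theorem 1, and note that $\phi\mapsto\|\phi+\tau H\|_p-\tau\|H\|_p$ is 1-Lipschitz. □

## 5. Concluding remarks

*Marginal and joint couplings.* The lower bound in Theorem 1 uses only one-dimensional marginals. Hence, for each fixed $F$ as in that theorem, $\Delta_n$ has the same order as $\|t\mapsto w_n(Y_t)\|_p$. Coupling the whole path costs only a constant factor more than coupling each of its values separately.

*Scope.* The lower bound concerns the law of the process. A particular functional, such as the one in Corollary 2, may converge faster. The case $p=\infty$ is not covered, since the constants in Lemma 1 and Proposition 1 depend on the exponent.
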